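\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\LAT}{LAT}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Remainder Error Threshold and Asymptotically Optimal Moduli for the Robust Multidimensional Chinese Remainder Theorem (MD-CRT) at Full Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
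\maketitle

\begin{abstract}
The robust multidimensional Chinese remainder theorem (MD-CRT) reconstructs a vector in $\Z^D$ from erroneous remainders modulo $L$ integer matrices. The known bounds on the error level $\tau$ are sufficient conditions, given by a quarter of the minimum distance of lattices generated by greatest common left divisors. In this paper, all remainders are decoded jointly in one lattice of dimension $D(L-1)$. For arbitrary moduli and any norm, this gives a bound at full range that is never below the known ones. When $\tau$ is small relative to the moduli, no algorithm can improve it by more than an additive constant depending only on the norm. For $D\geq2$ and $L\geq3$, we prove that the decoding lattices of pairwise left coprime moduli approximate every lattice up to scale. From this we determine the largest full dynamic range for which the differences of the errors remain decodable, asymptotically as $\tau\to\infty$ with determinant budgets growing faster than $\tau^D$. In the $\ell_2$ and $\ell_\infty$ norms, it is asymptotically at least $(2^{L-1}/L)^D$ times the range that the single-stage and multi-stage theorems can guarantee with any moduli. If the budgets grow faster than $\tau^{D(L-1)}$, the optimum is reached by pairwise left coprime moduli, for which those theorems allow no nonzero error.
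\end{abstract}

\section{Introduction}
The Chinese remainder theorem (CRT) is sensitive to noise, since a small change in one remainder can move the solution far away. The robust CRT uses redundancy among the moduli to keep the reconstruction error within the remainder error bound $\tau$ \cite{WX,XXW14}. In its multidimensional (MD) version the moduli are $D\times D$ integer matrices $\mb M_1,\dots,\mb M_L$. In MD frequency estimation from undersampled signals, $|\det\mb M_i|$ is the density of the $i$-th sampler. The full dynamic range is $|\det\mb R|$, where $\mb R$ is a least common right multiple (lcrm) of the moduli.

Xiao, Xia, and Wang \cite{XXW} proved the robust MD-CRT for $\mb M_i=\mb M\bm\Gamma_i$ with pairwise commutative and coprime $\bm\Gamma_i$'s. Their bound on $\tau$ is a quarter of the minimum distance of the lattice generated by $\mb M$. They noted that the bound depends on the algorithm, and left general moduli open. Xiao, Huo, and Xia \cite{XHX} obtained a sufficient bound for general moduli from the greatest common left divisors (gcld's) of pairs of moduli. Guo and Xia \cite{GX} improved it by a multi-stage method, and pointed out that the bound of \cite{XHX} is not claimed to be the true error tolerance. For $D=1$, exact conditions are known \cite{XHYX,GX2}, and least squares phase unwrapping is known to be a closest vector problem (CVP) in a lattice of dimension $L-1$ \cite{AMS,AMSP}. We borrow from the latter works the idea of eliminating the unknown and decoding in a single lattice.

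This paper addresses two questions at full range: how much error do given moduli tolerate, and which moduli are best? For the first, we use the minimum distance $\rho$ of a \emph{difference lattice} of dimension $K=D(L-1)$, measured in a quotient norm. The condition $\tau<\rho/2$ is sufficient for all moduli and contains the bounds of \cite{XXW,XHX,GX}. When $\tau$ is small relative to the moduli, it is also necessary for every algorithm, up to a rounding constant.

The main work concerns the second question. Let $J=\prod_i|\det\mb M_i|/|\det\mb R|$ be the redundancy of the moduli. We show that the earlier bounds never exceed $\kappa_2J^{1/K}$. For $D\geq2$ and $L\geq3$, the best possible constant as $J\to\infty$ is instead $\kappa_L$, a lattice packing constant of the quotient norm. In the $\ell_\infty$ norm,
\[
\kappa_2=\frac14\qquad\text{and}\qquad\kappa_L=\frac1{2L^{1/(L-1)}},
\]
so the quarter is replaced by a constant that tends to one half as $L$ grows. The gain is at least as large in the $\ell_2$ norm. Moreover, $\kappa_L$ is approached by \emph{pairwise left coprime} moduli. Common divisors, on which the earlier bounds rest, are therefore not needed. This has no counterpart for $D=1$, where pairwise coprime moduli have no redundancy. The proof shows that the difference lattices of coprime moduli are dense among all lattices up to scale. Density theorems of this type are known for lattices with cyclic quotient \cite{PS} and for projections of the cubic lattice \cite{SVC}. Here the approximating lattices must also come from coprime moduli, and we use a different construction.

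Section \ref{s2} collects the background. Section \ref{s3} derives the error threshold for general moduli and compares it with the earlier bounds. Section \ref{s4} constructs asymptotically optimal moduli. Section \ref{s5} gives an explicit family, and Section \ref{s6} concludes.

\textit{Notations}: Vectors and matrices are in boldface, with entries $a(k)$ and $A(j,k)$. We fix an arbitrary norm $\|\cdot\|$ on $\R^D$, and let $\mu$ be the largest distance from a point of $\R^D$ to $\Z^D$. All lattices have full rank, all moduli are nonsingular integer matrices, $L\geq2$, and $K=D(L-1)$.

\section{Preliminaries}\label{s2}
We use the following notions; see \cite{XXW} for the basic facts on integer matrices.
\begin{itemize}
\item[i)] \textit{Lattices}: The lattice $\cL=\LAT(\mb M)=\mb M\Z^D$ has determinant $\det\cL=|\det\mb M|$ and minimum distance $\lambda(\cL)$. We write $\cL_i=\LAT(\mb M_i)$ and $\cL_S=\bigcap_{i\in S}\cL_i$. An lcrm generates the intersection of the lattices, and a gcld generates their sum. For sublattices of $\Z^D$, the second isomorphism theorem gives
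\begin{equation}\label{iso}
\det(\cL\cap\cL')\det(\cL+\cL')=\det\cL\,\det\cL'.
\end{equation}
\item[ii)] \textit{Remainders}: Let $\cN(\mb M)=\Z^D\cap\mb M[0,1)^D$. Each $\mb m\in\Z^D$ is uniquely $\mb m=\mb M_i\mb n_i+\mb r_i$ with a folding vector $\mb n_i\in\Z^D$ and a remainder $\mb r_i=\langle\mb m\rangle_{\mb M_i}\in\cN(\mb M_i)$. We observe $\widetilde{\mb r}_i=\mb r_i+\mb e_i$, where the errors $\mb e_i$ lie in $\cE_\tau=\{\mb x\in\Z^D:\|\mb x\|\leq\tau\}$.
\item[iii)] \textit{Range}: For an lcrm $\mb R$ and an index $l$, both known to the decoder, the range used in \cite{XXW,XHX} is $\cA_l=\{\mb m\in\Z^D:\mb M_l\mb n_l\in\cN(\mb R)\}$. It has $|\det\mb R|$ elements.
\item[iv)] \textit{Redundancy}: For nonempty $S$, let $J(S)=\prod_{i\in S}\det\cL_i/\det\cL_S$, so that $J=J(\{1,\dots,L\})$. We call the moduli \emph{$h$-wise coprime} if $J(S)=1$ whenever $|S|\leq h$. This means that any $h$ remainders can be prescribed freely. By \eqref{iso}, $2$-wise coprime is the same as pairwise left coprime.
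\end{itemize}

\begin{proposition}[Classical theorems \cite{HW}]\label{classic}
\begin{enumerate}
\item (Minkowski) If a norm on $\R^K$ has a unit ball of volume $V$, then each lattice $\cG\subset\R^K$ has a nonzero point of norm at most $2(\det\cG/V)^{1/K}$.
\item (Kronecker) If $1,\theta_1,\dots,\theta_k$ are linearly independent over $\mathbb Q$, then the points $t(\theta_1,\dots,\theta_k)$, $t=1,2,\dots$, are dense modulo $\Z^k$.
\item (Prime number theorem) For fixed $0<\epsilon<1$, the number of primes in $[(1-\epsilon)x,x]$ tends to infinity with $x$.
\end{enumerate}
\end{proposition}

\section{Robust MD-CRT for General Moduli}\label{s3}
We start from the known result that is to be improved.

\begin{proposition}[Robust MD-CRT \cite{XHX}]\label{old}
The folding vectors of every $\mb m\in\cA_l$ can be determined from the erroneous remainders if
\begin{equation}\label{oldb}
\tau<\frac14\min_{j\neq l}\lambda(\cL_l+\cL_j).
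\end{equation}
\end{proposition}

For the moduli of \cite{XXW}, this is the bound $\tau<\lambda(\LAT(\mb M))/4$ of \cite[Theorem 3]{XXW}.

\subsection{Joint Decoding}
For a tuple $\mb v=(\mb v_1,\dots,\mb v_L)$ of vectors in $\R^D$, put
\[
\partial\mb v=(\mb v_2-\mb v_1,\dots,\mb v_L-\mb v_1)\in\R^K,\qquad
\|\partial\mb v\|_\partial=\min_{\mb x\in\R^D}\max_i\|\mb v_i-\mb x\|.
\]
The map $\partial$ is onto, and its kernel consists of the constant tuples. Thus $\|\cdot\|_\partial$ is a quotient norm on $\R^K$. Let $\rho(\cG)$ be the minimum distance of a lattice $\cG\subset\R^K$ in this norm. The \emph{difference lattice} of the moduli is
\[
\cD=\partial(\cL_1\times\dots\times\cL_L)\subseteq\Z^K,\qquad\text{and}\qquad\rho=\rho(\cD).
\]
So $\rho$ is the least radius of a ball containing points $\mb v_i\in\cL_i$, $1\leq i\leq L$, that are not all equal.

\begin{lemma}\label{lemJ}
\begin{enumerate}
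\item $\det\cD=J$.
\item If the moduli are $(D+1)$-wise coprime, then $J=1$.
\item Let $q_1,\dots,q_L$ be distinct primes that divide no $\det\mb M_j$. Replacing each $\mb M_i$ by $q_i\mb M_i$ changes neither $\cD$ nor any $J(S)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{apJ}.

\begin{definition}\label{def}
The moduli are \emph{$\tau$-robust} if, for $\mb m\in\Z^D$ and $\mb e\in\cE_\tau^L$, the classes of $\mb m+\mb e_i$ modulo $\cL_i$ determine $\partial\mb e$. Equivalently, for all $\mb e,\mb e'\in\cE_\tau^L$,
\begin{equation}\label{crit}
\partial(\mb e-\mb e')\in\cD\quad\Longrightarrow\quad\partial(\mb e-\mb e')=\mb 0.
\end{equation}
\end{definition}

The two forms agree because $\partial(\mb e-\mb e')\in\cD$ means that, for some $\mb x\in\Z^D$, we have $\mb e_i-\mb e_i'-\mb x\in\cL_i$ for all $i$.

With $\mb v_i=\mb M_i\mb n_i$ we have $\widetilde{\mb r}_i=\mb m-\mb v_i+\mb e_i$, and hence
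\begin{equation}\label{obs}
\partial\mb v+\partial\widetilde{\mb r}=\partial\mb e,\qquad\partial\mb v\in\cD.
\end{equation}
This leads to Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE Find $\mb y\in\cD$ with $\mb y+\partial\widetilde{\mb r}\in\partial(\cE_\tau^L)$. If $\tau<\rho/2$, this is the point of $\cD$ closest to $-\partial\widetilde{\mb r}$ in $\|\cdot\|_\partial$.
\STATE Solve the integer linear system $\partial\mb u=\mb y$, $\mb u_i\in\cL_i$.
\STATE Set $\widetilde{\mb n}_i=\mb M_i^{-1}(\mb u_i-\mb u_l+\langle\mb u_l\rangle_{\mb R})$ and $\widetilde{\mb m}=\frac1L\sum_i(\mb M_i\widetilde{\mb n}_i+\widetilde{\mb r}_i)$.
\end{algorithmic}
\end{algorithm}

For the converse, let $\sigma_i=\max_{\|\mb x\|\leq1}\|\mb M_i^{-1}\mb x\|_1$. We say that \emph{$\tau$ is small relative to the moduli} if
\begin{equation}\label{small}
4\tau(\sigma_1+\dots+\sigma_L)<1.
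\end{equation}

\begin{theorem}[Error threshold of the robust MD-CRT]\label{t1}
Let the moduli be arbitrary.
\begin{enumerate}
\item If they are $\tau$-robust, then for any $l$ and every $\mb m\in\cA_l$, Algorithm \ref{alg} finds all folding vectors, and $\|\widetilde{\mb m}-\mb m\|\leq\tau$.
\item If they are not $\tau$-robust and \eqref{small} holds, let $\cA$ be any set of $|\det\mb R|$ integer vectors. No algorithm can always find the folding vectors of $\mb m\in\cA$, or always reconstruct $\mb m\in\cA$ within $\tau$. This remains true if $\widetilde{\mb r}_i\in\cN(\mb M_i)$ is promised.
\item They are $\tau$-robust if $\tau<\rho/2$, and are not if $\tau\geq\rho/2+3\mu/2$. For the $\ell_\infty$ norm and integer $\tau$, they are $\tau$-robust if and only if $\tau<\rho/2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\textit{1) Sufficiency.} By \eqref{obs}, $\mb y=\partial\mb v$ is a solution in Step 1, and by \eqref{crit} it is the only one. Hence $\mb u_i-\mb v_i$ does not depend on $i$, and it lies in $\bigcap_i\cL_i=\LAT(\mb R)$. Since $\mb v_l\in\cN(\mb R)$, we get $\langle\mb u_l\rangle_{\mb R}=\mb v_l$ and $\widetilde{\mb n}_i=\mb n_i$. Then $\widetilde{\mb m}-\mb m$ is the average of the errors.

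\textit{2) Necessity.} We find $\mb m,\mb m'\in\cA$ that have different folding vectors, are more than $2\tau$ apart, and give the same observation. A nonzero $\mb w\in\cL_i$ satisfies $1\leq\|\mb M_i^{-1}\mb w\|_1\leq\sigma_i\|\mb w\|$, so $\lambda(\cL_i)>4\tau$. If two points of $\cA$ are congruent modulo $\mb R$, they form such a pair with zero errors. We may thus assume that $\cA$ is a complete residue system modulo $\mb R$.

As \eqref{crit} fails, there are $\mb e,\mb e'\in\cE_\tau^L$ and $\mb x\in\Z^D$ such that the vectors $\mb d_i=\mb e_i-\mb e_i'$ are not all equal and $\mb d_i-\mb x\in\cL_i$. Draw $\mb m$ uniformly from $\cA$. We claim that, for each $\mb d\in\Z^D$,
\begin{equation}\label{wrap}
\Pr\{\mb r_i+\mb d\notin\cN(\mb M_i)\}\leq\|\mb M_i^{-1}\mb d\|_1.
\end{equation}
Indeed, the $k$-th entry of $\mb M_i^{-1}\mb m$ modulo $1$ defines a homomorphism from $\Z^D/\LAT(\mb R)$ onto a group $Q^{-1}\Z/\Z$. So the $k$-th entry of $\mb M_i^{-1}\mb r_i$ is uniform on $\{0,1/Q,\dots,(Q-1)/Q\}$. The $k$-th entry $\delta$ of $\mb M_i^{-1}\mb d$ lies in $Q^{-1}\Z$, and adding it leaves $[0,1)$ with probability $\min(1,|\delta|)$. Summing over $k$ gives \eqref{wrap}.

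Apply \eqref{wrap} to $\mb e_i$ and $\mb d_i$ for every $i$. The probabilities sum to at most $3\tau\sum_i\sigma_i<1$. Hence some $\mb m\in\cA$ has $\mb r_i+\mb e_i\in\cN(\mb M_i)$ and $\mb r_i+\mb d_i\in\cN(\mb M_i)$ for all $i$. Let $\mb m'\in\cA$ be congruent to $\mb m+\mb x$ modulo $\mb R$. Its remainders are $\mb r_i'=\mb r_i+\mb d_i$, so $\mb r_i'+\mb e_i'=\mb r_i+\mb e_i$. The vectors $\mb M_i(\mb n_i'-\mb n_i)=\mb m'-\mb m-\mb d_i$ are not all equal. One of them is therefore nonzero and longer than $4\tau$, which gives $\|\mb m'-\mb m\|>2\tau$.

\textit{3) The threshold.} Since $\|\partial(\mb e-\mb e')\|_\partial\leq2\tau$, the condition $\tau<\rho/2$ implies \eqref{crit}. Conversely, take $\mb v_i\in\cL_i$, not all equal, in a ball of radius $\rho$. Let $\mb x\in\Z^D$ be within $\mu$ of its center, and put $\mb d_i=\mb v_i-\mb x$. Choose $\mb e_i\in\Z^D$ within $\mu$ of $\mb d_i/2$, and put $\mb e_i'=\mb e_i-\mb d_i$. Both have norm at most $(\rho+\mu)/2+\mu$, and $\partial(\mb e-\mb e')=\partial\mb v\neq\mb 0$ violates \eqref{crit}. For the $\ell_\infty$ norm and an integer $\tau\geq\rho/2$, the points within $2\tau$ of all the $\mb v_i$ form a nonempty box with integer corners. Taking $\mb x$ to be a corner and $\mb e_i=\lfloor\mb d_i/2\rfloor$ gives $\mb e_i,\mb e_i'\in\cE_\tau$.
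\end{IEEEproof}

\begin{remark}
For the moduli of \cite{XXW}, we have $\mb R=\mb M\bm\Gamma_1\cdots\bm\Gamma_L$ and $J=|\det\mb M|^{L-1}$. By Lemma \ref{lemJ}, the inclusion $\cD\subseteq\LAT(\mb M)^{L-1}$ is an equality, so $\rho/2=\lambda(\LAT(\mb M))/4$. Under \eqref{small}, no other algorithm can therefore improve the quarter for those moduli beyond rounding. A larger constant requires different moduli.
\end{remark}

\subsection{The Limit of the Earlier Bounds}
Say that $\tau$ has a \emph{pairwise certificate} if $\{1,\dots,L\}$ can be built from singletons by the following rule: from sets $S,T$ already built, with $\lambda(\cL_S+\cL_T)>4\tau$, build $S\cup T$. The sets may overlap. Condition \eqref{oldb} gives a certificate, by adding one index at a time to $\{l\}$. The multi-stage method \cite{XXW14,GX} applies \eqref{oldb} within groups of moduli and then to the lcrm's of the groups. Hence every common error bound that it guarantees also has a certificate.

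Define
\begin{equation}\label{kappa}
\kappa_L=\sup_{\cG}\frac{\rho(\cG)}{2(\det\cG)^{1/K}},
\end{equation}
where $\cG$ runs over all lattices in $\R^K$. This is finite by Minkowski's theorem. For $L=2$ we have $\|\mb y\|_\partial=\|\mb y\|/2$, so $\kappa_2$ is the supremum of $\lambda(\cL)/(4(\det\cL)^{1/D})$ over lattices $\cL\subset\R^D$.

\begin{theorem}\label{t2}
If $\tau$ has a pairwise certificate, then $\tau<\rho/2$ and $\tau<\kappa_2J^{1/K}$. If the moduli are also pairwise left coprime, then $\cE_\tau=\{\mb 0\}$.
\end{theorem}
\begin{IEEEproof}
We claim that every partition of $\{1,\dots,L\}$ into at least two blocks has blocks $P\neq Q$ with $\lambda(\cL_P+\cL_Q)>4\tau$. Consider the first set $S\cup T$ of the certificate that lies in no block. Then $S\subseteq P$ and $T\subseteq Q$ for some $P\neq Q$, and $\cL_P+\cL_Q\subseteq\cL_S+\cL_T$. This proves the claim.

Take $\mb v_i\in\cL_i$, not all equal, in a ball of radius $\rho$, and partition the indices by the value of $\mb v_i$. For any two blocks $P,Q$, the difference of their values is a nonzero point of $\cL_P+\cL_Q$ of norm at most $2\rho$. Hence $4\tau<2\rho$.

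Next, start from the partition into singletons and merge the two blocks given by the claim, $L-1$ times. By \eqref{iso}, $J$ is the product of the $L-1$ numbers $\det(\cL_P+\cL_Q)$. Each of them exceeds $(\tau/\kappa_2)^D$, so $J>(\tau/\kappa_2)^K$. For pairwise left coprime moduli, the first merge gives $4\tau<\lambda(\Z^D)$.
\end{IEEEproof}

\section{Asymptotically Optimal Moduli}\label{s4}
By Lemma \ref{lemJ}, all moduli satisfy $\rho/2\leq\kappa_LJ^{1/K}$. The supremum in \eqref{kappa} runs over all lattices, whereas difference lattices have a special arithmetic form. We now show that this restriction costs nothing asymptotically, even for coprime moduli.

\subsection{Difference Lattices of Coprime Moduli}
Let $D\geq2$, $L\geq3$, and $h=\min(D,L-1)\geq2$. An integer linear form $\xi$ on $\R^K$ can be written as
\[
\xi(\partial\mb v)=\sum_{i=1}^L\mb a_i^T\mb v_i,\qquad\mb a_i\in\Z^D,\quad\sum_{i=1}^L\mb a_i=\mb 0.
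\]
We call $\xi$ a \emph{circuit} if exactly $h+1$ of the $\mb a_i$ are nonzero and any $h$ of these are linearly independent. Modulo a large prime, a circuit will serve as a parity check that ties $h+1$ remainders together and leaves any $h$ of them free.

\begin{lemma}\label{lemB}
The integer linear forms on $\R^K$ have a $\Z$-basis $f_1,\dots,f_K$ such that, for all positive integers $t_2,\dots,t_K$, the forms
\begin{equation}\label{xi}
\xi_1=f_1,\qquad\xi_j=f_j+t_jf_{j-1}\quad(2\leq j\leq K)
\end{equation}
are circuits.
\end{lemma}

\begin{lemma}\label{lemC}
Let $f_1,\dots,f_K$ be a basis of the linear forms on $\R^K$, let $\cG\subset\R^K$ be a lattice, and let $\cU$ be an open neighborhood of the $K\times K$ identity matrix. There are $\mb P_0\in\cU$, positive integers $t_j$, and distinct positive reals $x_j$ such that the forms \eqref{xi} satisfy
\[
\mb P_0\cG=\{\mb y\in\R^K:\xi_j(\mb y)\in x_j\Z\text{ for }1\leq j\leq K\}.
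\]
\end{lemma}
These lemmas are proved in Appendices \ref{apB} and \ref{apC}.

\begin{theorem}[Density of difference lattices]\label{t3}
Let $D\geq2$, $L\geq3$, and $h=\min(D,L-1)$. Let $\cG\subset\R^K$ be any lattice and $\cU$ any open neighborhood of the identity matrix. For every sufficiently large real $s$, there are $h$-wise coprime moduli with
\[
\cD=s\mb P\cG\quad\text{for some }\mb P\in\cU.
\]
Their redundancy $J$ is a product of $K$ distinct primes, and each $\det\mb M_i$ divides $J$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{lemC} to the basis of Lemma \ref{lemB}. The $\xi_j$ are circuits, and the matrix $\bm\Xi$ with rows $\xi_j$ is unimodular. Write $\xi_j(\partial\mb v)=\sum_i\mb a_{ji}^T\mb v_i$ and $S_j=\{i:\mb a_{ji}\neq\mb 0\}$. None of these data depend on $s$.

Let $p_j$ be the largest prime not exceeding $sx_j$, so that $p_j/s\to x_j$. For large $s$ the $p_j$ are distinct, and any $h$ of the vectors $\mb a_{ji}$, $i\in S_j$, remain independent modulo $p_j$. Let $\mb M_i$ generate
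\begin{equation}\label{mod}
\cL_i=\{\mb x\in\Z^D:\mb a_{ji}^T\mb x\equiv0\bmod p_j\text{ for }1\leq j\leq K\}.
\end{equation}
Since $\sum_i\mb a_{ji}=\mb 0$, the family $(\mb a_{ji})_{i\in S}$ has rank $\min(|S\cap S_j|,h)$ modulo $p_j$. The CRT for integers then gives
\[
\det\cL_S=\prod_jp_j^{\min(|S\cap S_j|,h)},\qquad\text{and so}\qquad J(S)=\prod_{j:\,S_j\subseteq S}p_j.
\]
As $|S_j|=h+1$, the moduli are $h$-wise coprime. Also $J=p_1\cdots p_K$, and each $\det\cL_i$ divides $J$.

By \eqref{mod}, $\cD$ is contained in $\bm\Xi^{-1}\diag(p_j)\Z^K$. Both lattices have determinant $J$ by Lemma \ref{lemJ}, so they are equal. Since $\mb P_0\cG=\bm\Xi^{-1}\diag(x_j)\Z^K$, we get $\cD=s\mb P\cG$ with
\[
\mb P=\bm\Xi^{-1}\diag\!\big(p_j/(sx_j)\big)\,\bm\Xi\,\mb P_0.
\]
This matrix tends to $\mb P_0$, so it lies in $\cU$ for large $s$.
\end{IEEEproof}

\begin{remark}
The value of $h$ cannot be increased. By Lemma \ref{lemJ}, $(h+1)$-wise coprime moduli have $J=1$ and $\cD=\Z^K$, so they are $\tau$-robust only when $\cE_\tau=\{\mb 0\}$. Pairwise coprime moduli also have $J=1$ if $D=1$, or if they commute \cite[Lemma 2]{XXW}. Noncommutativity is thus essential in Theorem \ref{t3}.
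\end{remark}

\subsection{The Largest Dynamic Range}
Given budgets $B_1,\dots,B_L$, let $N^*$ be the largest $|\det\mb R|$ among $\tau$-robust moduli with $|\det\mb M_i|\leq B_i$ for all $i$.

\begin{theorem}[Optimal robust MD-CRT]\label{t4}
Fix $D\geq2$, $L\geq3$, and the norm. As $\tau\to\infty$ and $\min_iB_i/\tau^D\to\infty$,
\begin{equation}\label{opt}
N^*=(1+o(1))\left(\frac{\kappa_L}{\tau}\right)^{D(L-1)}B_1B_2\cdots B_L.
\end{equation}
If $\min_iB_i/\tau^{D(L-1)}\to\infty$, this asymptotic value is reached by $\min(D,L-1)$-wise coprime moduli, which are in particular pairwise left coprime.
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{t1} and Lemma \ref{lemJ}, $\tau$-robust moduli satisfy $\tau-3\mu/2<\rho/2\leq\kappa_LJ^{1/K}$. Together with $|\det\mb R|\leq\prod_iB_i/J$, this gives the upper bound.

For the lower bound, fix $0<\epsilon<1$. By \eqref{kappa} and scaling, some lattice $\cG$ has $\rho(\cG)>2$ and $\det\cG<(1+\epsilon)\kappa_L^{-K}$. Both inequalities persist for $\mb P\cG$ when $\mb P$ is near the identity. So for every large $s$, Theorem \ref{t3} gives $h$-wise coprime moduli with
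\begin{equation}\label{base}
\rho>2s,\qquad|\det\mb M_i|\leq J<(1+\epsilon)(s/\kappa_L)^K.
\end{equation}

Suppose first that $\min_iB_i/\tau^K\to\infty$, and take $s=\tau$. Then $B_i/|\det\mb M_i|\to\infty$. By Proposition \ref{classic}, there are eventually distinct primes $q_i$, different from the $K$ prime factors of $J$, with
\[
(1-\epsilon)B_i\leq|\det(q_i\mb M_i)|\leq B_i.
\]
By Lemma \ref{lemJ}, the moduli $q_i\mb M_i$ are $h$-wise coprime and have the same $\rho$ and $J$. They are $\tau$-robust, and their range is at least $(1-\epsilon)^L(1+\epsilon)^{-1}(\kappa_L/\tau)^K\prod_iB_i$.

If only $\min_iB_i/\tau^D\to\infty$, fix one $s$ and one set of moduli as in \eqref{base}, and let $g=\lceil\tau/s\rceil$. Since $|\det(g\mb M_i)|=O(\tau^D)$, we can choose primes as above with $(1-\epsilon)B_i\leq|\det(gq_i\mb M_i)|\leq B_i$. The moduli $gq_i\mb M_i$ have difference lattice $g\cD$. Its minimum distance exceeds $2gs\geq2\tau$, and its determinant is below $(1+\epsilon)(gs/\kappa_L)^K$. As $gs/\tau\to1$, the same lower bound follows up to a factor $1+o(1)$. Finally, let $\epsilon\to0$.
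\end{IEEEproof}

\begin{remark}
The moduli $gq_i\mb M_i$ eventually satisfy \eqref{small}, because $\tau\sigma_i=O(1/q_i)\to0$. By Theorem \ref{t1}, \eqref{opt} is therefore also the largest full range on which any algorithm can reconstruct within $\tau$, among moduli that meet the budgets and \eqref{small}.
\end{remark}

By Theorem \ref{t2}, moduli with a pairwise certificate have range below $(\kappa_2/\tau)^K\prod_iB_i$. It remains to compare $\kappa_L$ with $\kappa_2$. For a lattice $\cL\subset\R^D$, put
\[
\cG(\cL)=\Big\{\partial\mb v:\mb v\in\cL^L,\ \sum_i\mb v_i=\mb 0\Big\}.
\]
This is the tensor product of $\cL$ with the root lattice $A_{L-1}$. The $\ell_\infty$ case below reflects the classical fact that the Voronoi cell of $A_{L-1}$ is a projected cube \cite{CS}.

\begin{theorem}\label{t5}
Let $L\geq2$. For the $\ell_\infty$ norm, $\kappa_L=\frac12L^{-1/(L-1)}$. For the $\ell_2$ norm, $\kappa_L\geq2L^{-1/(L-1)}\kappa_2$. In both norms,
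\[
(\kappa_L/\kappa_2)^K\geq(2^{L-1}/L)^D,
\]
which exceeds $1$ for every $L\geq3$.
\end{theorem}
\begin{IEEEproof}
The lattice $\cG(\cL)$ consists of the $(\mb y_2,\dots,\mb y_L)\in\cL^{L-1}$ with $\sum_i\mb y_i\in L\cL$. So its determinant is $L^D(\det\cL)^{L-1}$. We show that
\begin{equation}\label{rad}
\rho(\cG(\cL))\geq\lambda(\cL)
\end{equation}
for every $\cL$ in the $\ell_2$ norm, and for $\cL=\Z^D$ in the $\ell_\infty$ norm. Let $\mb v\in\cL^L$ be nonzero with sum zero, and let $\mb x\in\R^D$. In the $\ell_2$ case, $\sum_i\mb v_i^T\mb x=0$, so some nonzero $\mb v_i$ has $\mb v_i^T\mb x\leq0$. Then $\|\mb v_i-\mb x\|\geq\|\mb v_i\|\geq\lambda(\cL)$. In the $\ell_\infty$ case, some coordinate is at least $1$ in one $\mb v_i$ and at most $-1$ in another, so $\max_i\|\mb v_i-\mb x\|\geq1$. This proves \eqref{rad}, and \eqref{kappa} gives both lower bounds.

For the $\ell_\infty$ norm, the unit ball of $\|\cdot\|_\partial$ is a product of $D$ copies of the ball for $D=1$. The latter is the union of the images under $\partial$ of the $L$ facets $\{v\in[0,2]^L:v_i=0\}$. These images have volume $2^{L-1}$ each and overlap in null sets. So the unit ball has volume $(L2^{L-1})^D$, and Minkowski's theorem gives $\kappa_L\leq\frac12L^{-1/(L-1)}$.
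\end{IEEEproof}

This gain does not require a general CVP solver in dimension $K$. Applying Theorem \ref{t3} to $\cG(\cL)$, and absorbing $s$ into $\cL$, gives moduli of the following kind with $\mb P$ as close to the identity as desired.

\begin{corollary}\label{cor}
Use the $\ell_2$ norm with any lattice $\cL$, or the $\ell_\infty$ norm with $\cL$ a multiple of $\Z^D$. Suppose that $\cD=\mb P\cG(\cL)$ and $\|\mb P^{-1}\|_\partial\,\tau\leq(1-\epsilon)\lambda(\cL)/2$, where $0<\epsilon<1$ and $\|\mb P^{-1}\|_\partial$ is the operator norm. Then Step 1 of Algorithm \ref{alg} reduces to at most $L(1+3/\epsilon)^D$ CVPs in the $D$-dimensional lattice $\cL$.
\end{corollary}
The proof is in Appendix \ref{apD}.

\section{An Explicit Family}\label{s5}
The improvement is already visible for small matrices. Let $D=2$ and $L=3$, and use the $\ell_\infty$ norm. For a positive integer $k$, put $a=3k^2$, $N=a^2+a+1$, and $b=k(a-a^2)$. Note that $a^3\equiv1\bmod N$, and define
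\begin{equation}\label{fam}
\cL_i=\{\mb x\in\Z^2:a^ix(1)+ba^{-i}x(2)\equiv0\bmod N\},\qquad i=1,2,3.
\end{equation}

\begin{lemma}\label{lemE}
Moduli generating \eqref{fam} are pairwise left coprime and have lcrm $N\mb I$. They satisfy $|\det\mb M_i|=J=N$ and $\rho/2\geq(2k-1)/4$.
\end{lemma}
The proof is in Appendix \ref{apE}. Since $N\sim9k^4$, the ratio $\rho/(2J^{1/4})$ tends to the optimal value $\kappa_3=1/(2\sqrt3)$.

\begin{example}
For $k=9$ we have $N=59293$. The lattices are given by $x(1)\equiv c_ix(2)\bmod N$ with $(c_1,c_2,c_3)=(2205,2178,-4383)$, and they are generated by
\[
\mb M_1=\begin{pmatrix}242&-27\\27&242\end{pmatrix},\quad
\mb M_2=\begin{pmatrix}230&-27\\109&245\end{pmatrix},\quad
\mb M_3=\begin{pmatrix}245&-109\\27&230\end{pmatrix}.
\]
As $\rho/2\geq17/4$, Algorithm \ref{alg} tolerates $\tau=4$ on the full range of $N^2$ vectors. By Theorem \ref{t2}, the earlier bounds allow no nonzero error for these moduli. They cannot give $\tau=4$ for any three $2\times2$ moduli of the same redundancy either, because $N<16^4$.

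The value $4$ is exact. The points $(1470,19765)^T\in\cL_1$, $(1452,19765)^T\in\cL_2$, and $(1461,19764)^T\in\cL_3$ show that $\rho\leq9$. Also $\sum_i\sigma_i\leq1760/N$, so \eqref{small} holds at $\tau=5$. By Theorem \ref{t1}, no algorithm tolerates $\tau=5$ on any set of $N^2$ vectors.
\end{example}

\section{Conclusion}\label{s6}
At full range, arbitrary matrix moduli tolerate all errors below half the minimum distance of their difference lattice. Under \eqref{small}, this is sharp up to rounding. For $D\geq2$ and $L\geq3$, choosing the best moduli is asymptotically a lattice packing problem, and with large enough budgets its optimum is reached by pairwise left coprime moduli. We have evaluated the packing constant exactly for the $\ell_\infty$ norm. For the $\ell_2$ norm we have proved a strict gain over the earlier bounds, but the exact constant remains undetermined. The general construction also gives no rate of convergence.

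\appendices
\section{Proof of Lemma \ref{lemJ}}\label{apJ}
1) The map $\partial$ identifies $\Z^K/\cD$ with the quotient of $\prod_i(\Z^D/\cL_i)$ by the image of the constant tuples. That image is isomorphic to $\Z^D/\LAT(\mb R)$, so the quotient has order $J$.

2) By 1), a prime $p$ divides $J$ exactly when this quotient has a nonzero homomorphism to $\mathbb F_p$. Such a homomorphism is a family $\mb a_i\in\mathbb F_p^D$, not all zero, with $\sum_i\mb a_i=\mb 0$ and $\mb a_i^T\mb x=0$ for all $\mb x\in\cL_i$. Given one, choose a minimal linearly dependent subfamily $(\mb a_i)_{i\in S}$ of the nonzero $\mb a_i$. Then $2\leq|S|\leq D+1$, and $\sum_{i\in S}c_i\mb a_i=\mb 0$ with nonzero $c_i$. The same criterion, applied to the moduli indexed by $S$ and the family $(c_i\mb a_i)_{i\in S}$, shows that $p$ divides $J(S)$.

3) We have $q_i\cL_i=\cL_i\cap q_i\Z^D$. So $\cL_S$ is replaced by $\cL_S\cap(\prod_{i\in S}q_i)\Z^D$. The two lattices in this intersection have coprime indices, so $\det\cL_S$ is multiplied by $\prod_{i\in S}q_i^D$, and $J(S)$ is unchanged. The new difference lattice is contained in $\cD$ and has the same determinant, so it equals $\cD$.

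\section{Proof of Lemma \ref{lemB}}\label{apB}
We first find unimodular matrices $\mb W_2,\dots,\mb W_L$ such that any $D$ of their $K$ columns are independent. Put $\mb W_i=\mb X_i\mb Y_i$, where $\mb X_i$ and $\mb Y_i$ are lower and upper triangular with unit diagonal. The product of all $D\times D$ minors of the block row $(\mb W_2,\dots,\mb W_L)$ is a polynomial in the free entries. A generic tuple of real matrices has all these minors nonzero, and by LU factorization it takes the above form after its columns are rescaled. So the polynomial is nonzero, and it does not vanish at some integer point.

Write points of $\R^K$ as $(\mb y_2,\dots,\mb y_L)$. The forms $\mb w^T\mb y_i$, with $\mb w$ a column of $\mb W_i$, are a $\Z$-basis of the integer forms. List them as $g_1,\dots,g_K$ so that $i$ runs cyclically through $2,\dots,L$. Any $h$ consecutive forms have distinct indices $i$, since $h\leq L-1$, and independent vectors $\mb w$, since $h\leq D$. A combination of them with positive integer coefficients thus has exactly $h$ nonzero $\mb a_i$ with $i\geq2$. These are independent, and $\mb a_1$ is minus their sum. Such a combination is therefore a circuit.

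Now set
\[
f_1=g_1+\dots+g_h,\qquad
f_j=\begin{cases}f_1+g_j,&2\leq j<h,\\ g_{j-h+2}+\dots+g_j,&h\leq j\leq K.\end{cases}
\]
Integer combinations of the $f_j$ give in turn $g_2,\dots,g_{h-1}$, then $g_h$, then $g_1$, and then $g_{h+1},\dots,g_K$. So the $f_j$ are a $\Z$-basis. For $j\leq h$, the form $\xi_j$ is a positive combination of $g_1,\dots,g_h$. For $j>h$, it is a positive combination of $g_{j-h+1},\dots,g_j$. Hence every $\xi_j$ is a circuit.

\section{Proof of Lemma \ref{lemC}}\label{apC}
Use $f_1,\dots,f_K$ as coordinates. After applying a matrix arbitrarily close to the identity, we may assume that $\cG$ has a rational generator matrix. By the Hermite normal form, $\cG=\mb H\Z^K$ with $\mb H$ lower triangular and $H(j,j)>0$. Fix $\delta>0$. Choose positive $x_j$ within $\delta$ of $H(j,j)$ such that $x_1,\dots,x_K$ are linearly independent over $\mathbb Q$.

We build a lower triangular matrix $\mb H'$ with diagonal entries $x_j$, one row at a time. We maintain that the first $j$ entries of row $j$ are a basis of the $\mathbb Q$-span of $x_1,\dots,x_j$. This holds for $j=1$. Given row $j-1$, the numbers $1$ and $H'(j-1,k)/x_j$, $k<j$, are linearly independent over $\mathbb Q$. By Kronecker's theorem, there are a positive integer $t_j$ and integers $z_{jk}$ such that
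\begin{equation}\label{row}
H'(j,k):=x_jz_{jk}-t_jH'(j-1,k)
\end{equation}
is within $\delta$ of $H(j,k)$ for all $k<j$. Since $t_j\neq0$, these numbers together with $x_j$ span $x_1,\dots,x_j$ over $\mathbb Q$. This completes the induction.

Let $\mb Z$ be the lower triangular matrix with unit diagonal and entries $z_{jk}$ below it. By \eqref{row}, $\xi_j(\mb H'\mb c)$ is $x_j$ times the $j$-th entry of $\mb Z\mb c$, for all $\mb c\in\R^K$. As $\mb Z$ is unimodular,
\[
\mb H'\Z^K=\{\mb y:\xi_j(\mb y)\in x_j\Z\text{ for all }j\}.
\]
Finally, $\mb P_0=\mb H'\mb H^{-1}$ tends to the identity as $\delta\to0$.

\section{Proof of Corollary \ref{cor}}\label{apD}
Write $\lambda=\lambda(\cL)$. The point sought is $\mb y=\mb P\partial\mb w$, where $\mb w\in\cL^L$ has sum zero. Compute the real tuple $\mb z$ with sum zero and $\partial\mb z=-\mb P^{-1}\partial\widetilde{\mb r}$. By \eqref{obs}, $\|\partial(\mb z-\mb w)\|_\partial\leq(1-\epsilon)\lambda/2$. So some $\mb c\in\R^D$ satisfies $\|\mb z_i-\mb w_i-\mb c\|\leq(1-\epsilon)\lambda/2$ for all $i$, and averaging gives $\|\mb c\|\leq\lambda/2$.

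Fix in advance a maximal $(\epsilon\lambda/3)$-separated subset of the ball of radius $\lambda/2$ about $\mb 0$. By comparing volumes, it has at most $(1+3/\epsilon)^D$ points. For each of its points $\mb c'$, let $\mb w_i'$ be a point of $\cL$ closest to $\mb z_i-\mb c'$. Accept $\mb w'$ if it has sum zero and all $L$ distances are below $\lambda/2$. Some $\mb c'$ is within $\epsilon\lambda/3$ of $\mb c$, and it yields the accepted tuple $\mb w$. Any accepted tuple satisfies $\|\partial\mb w'-\partial\mb w\|_\partial<\lambda$, so $\partial\mb w'=\partial\mb w$ by \eqref{rad}.

\section{Proof of Lemma \ref{lemE}}\label{apE}
We have $\gcd(N,3k)=1$ and $(a-a^2)^2\equiv-3\bmod N$. So $a$, $a-a^2$, and $b$ are units modulo $N$. Any two of the rows $(a^i,ba^{-i})$ have the unit determinant $\pm b(a-a^2)$. Hence $\det\cL_i=N$ and $\cL_i\cap\cL_j=N\Z^2$ for $i\neq j$. This proves everything except the bound on $\rho$.

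Let $\omega$ be a primitive cube root of unity and $\zeta=k(\omega-\omega^2)$, so that $\zeta^2=-a$. For real $c_1,c_2,c_3$, put $\phi(\sum_ic_i\omega^i)=\max_ic_i-\min_ic_i$. This is a norm on the complex plane, integer-valued on $\Z[\omega]$. Its unit ball is the hexagon whose vertices are the six units of $\Z[\omega]$. Thus $\phi$ is invariant under multiplication by units, and $|z|\leq\phi(z)\leq2|z|/\sqrt3$.

Given $\mb v_i\in\cL_i$, not all equal, put $z_1=\sum_i\omega^iv_i(1)$ and $z_2=\sum_i\omega^{-i}v_i(2)$. Then $2\|\partial\mb v\|_\partial=\max(\phi(z_1),\phi(z_2))$. The ring homomorphism $\Z[\omega]\to\Z/N\Z$ with $\omega\mapsto a$ has kernel generated by $\omega-a=\zeta^2+\omega$. Summing the congruences \eqref{fam} shows that $z_1+\zeta z_2=(\zeta^2+\omega)t$ for some $t\in\Z[\omega]$. With $u=\zeta t-z_2$,
\[
z_1=\zeta u+\omega t,\qquad z_2=\zeta t-u,\qquad(u,t)\neq(0,0).
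\]
Suppose that $\phi(u)\geq\phi(t)$; in the other case, argue in the same way with $z_2$. Then $\phi(z_1)\geq\phi(\zeta u)-\phi(u)$. If $\phi(u)=1$, then $u$ is a unit and the right side is $2k-1$. If $\phi(u)\geq2$, then $\phi(\zeta u)\geq\sqrt3\,k|u|\geq\frac32k\phi(u)$, and the right side is at least $3k-2\geq2k-1$. Hence $2\rho\geq2k-1$.

\end{document}
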